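# Optimal global rates for the deconvolution MLE over all distributions on a compact interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary distribution function on a compact interval is estimated by nonparametric maximum likelihood from data with additive noise. For every bounded decreasing noise density with finite moments of all orders, the estimator is shown to attain the minimax $L_2$-rate $n^{-1/3}$. We also treat noise densities that are smooth except for one jump in the derivative of order $k-1$, under positivity, tail and identifiability conditions. For these the estimator attains the minimax rate in every $L_p$, $1\le p<\infty$, without logarithmic loss.

## 1 Introduction

Suppose that $Z_i=X_i+Y_i$, $i=1,\dots,n$, are observed, where all variables on the right are independent. The $Y_i$ have a known density $g$, and the distribution function $F_0$ of the $X_i$ is to be estimated. Unless stated otherwise, we assume only that $F_0$ is concentrated on an interval $[0,S]$, which the estimator need not know.

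Rates for estimators built on Fourier inversion are given by Fan (1991), Hall and Lahiri (2008) and Dattner et al. (2011). For Wasserstein losses, which include the $L_1$-distance between distribution functions, see Dedecker et al. (2015) and Rousseau and Scricciolo (2024).

Less is known about the maximum likelihood estimator (MLE) $\hat F_n$, which has no tuning parameter. Donauer, Groeneboom and Jongbloed (2009) prove $\|\hat F_n-F_0\|_2=O_p(n^{-1/3})$ for bounded, decreasing, absolutely continuous $g$ with compact support. They need a density $f_0$ that is bounded below near zero and has no long gaps, and a hypothesis on the largest support point of $\hat F_n$. For Laplace noise, Scricciolo (2018) obtains the Hellinger rate $n^{-3/8}$ up to a logarithm. Xiong et al. (2026) obtain the $L_1$-rate $n^{-3/16}\sqrt{\log n}$ for the MLE restricted to a known interval.

In Section 2 we first turn the theorem of Donauer et al. into a risk bound that is uniform over all $F_0$ on $[0,S]$. It holds for all bounded decreasing $g$ with finite moments, with no hypothesis on $\hat F_n$ (Theorem 2). The main result, Theorem 5, passes to stronger norms and smoother noise. For noise of integer order $k$, in the sense of (R1)–(R4) below, it gives
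$$\sup_{F_0}\big(\mathbb E\|\hat F_n-F_0\|_p^p\big)^{1/p}\asymp n^{-1/(2k+1)}+n^{-1/(p(2k-1))},\qquad 1\le p<\infty,$$
and no estimator has a better rate. Thus for half-normal noise the cube root rate holds uniformly exactly up to $p=3$. For Laplace noise the rates are $n^{-1/5}$ in $L_1$ and $n^{-1/6}$ in $L_2$.

Conditions (R1)–(R4) exclude compactly supported noise. In the model of Donauer et al., with $g'$ of bounded variation, we obtain the $L_3$-rate $n^{-1/3}$ away from the upper endpoint of $F_0$ (Theorem 6).

Theorem 5 rests on a pointwise inequality valid at every $F_0$. We split the optimality conditions into a local part and a smoother remainder, as in the programme of Groeneboom and Wellner (1992) and Groeneboom (2013). The local part is controlled by Shadrin's (2001) theorem on spline projections, in the form given by Passenbrunner and Shadrin (2014). Lebair and Shen (2015) applied that theorem to shape constrained regression splines, and Balabdaoui and Wellner (2007) connected splines with $k$-monotone estimation. The route from pointwise to $L_p$ bounds has a precedent in isotonic regression (Zhang, 2002). Local Hellinger bounds that are uniform in the mixing distribution were proved for Gaussian and Poisson mixtures by Han et al. (2026), by other methods. Section 3 contains the auxiliary results.

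## 2 Global Rates of Convergence

Let $\mathcal F_S$ be the set of all distribution functions concentrated on $[0,S]$. We use two classes of noise densities.

The class $\mathcal D$ consists of the densities that vanish on $(-\infty,0)$, are bounded and nonincreasing on $[0,\infty)$, and have finite moments of all orders. For $g\in\mathcal D$ we put $k=1$.

For an integer $k\ge1$, the class $\mathcal R_k$ is defined by four conditions.

* **(R1)** On $\mathbb R\setminus\{0\}$ the functions $g,g',\dots,g^{(2k)}$ are bounded and continuous. Those of order below $k-1$ are continuous at $0$, and $\kappa=g^{(k-1)}(0+)-g^{(k-1)}(0-)\ne0$. If $k=1$, then $\kappa>0$.
* **(R2)** Either $g=0$ on $(-\infty,0)$ and $g>0$ on $(0,\infty)$ (the one-sided case), or $g$ is bounded away from zero on bounded sets (the two-sided case).
* **(R3)** There are $\alpha\ge1$ and $C$ such that $g(y)\le Ce^{-|y|^\alpha/C}$ and $|g^{(j)}(y)|\le C|y|^{j(\alpha-1)}g(y)$ for $|y|\ge1$ and $j\le2k$.
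* **(R4)** The characteristic function of $g$ has no real zero.

The $k$th distributional derivative of $g\in\mathcal R_k$ is $\kappa\delta_0+\gamma$, where $\gamma$ is a bounded integrable function. Examples are the half-normal density ($k=1$), the Rayleigh density ($k=2$), and any signed sum of $k\ge2$ independent exponential variables. The last family contains the Laplace law and the gamma law with shape $k$.

At a discontinuity, $g$ is taken to be the larger of its one-sided limits. Write $h_F=g*dF$. The estimator $\hat F_n$ is any measurable, finitely supported maximizer of $\sum_i\log h_F(Z_i)$ over all distribution functions on $\mathbb R$. Such a maximizer exists by the usual convexity argument (Lindsay, 1983). For $g\in\mathcal D$, moving mass from the negative axis to $0$ does not lower the likelihood, so the estimator of Donauer et al. is included.

Let $\hat\mu,\mu_0$ be the measures of $\hat F_n,F_0$, and let $\hat h,h_0$ be the corresponding convolutions. Denote the empirical measure of the data by $\mathbb H_n$, and put
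$$G=\hat F_n-F_0,\qquad \Delta=\hat h-h_0,\qquad d_n=\|\hat h^{1/2}-h_0^{1/2}\|_2,\qquad \varepsilon_n=n^{-k/(2k+1)},$$
$$dW=d\mathbb H_n-h_0\,dz,\qquad dM=\hat h^{-1}d\mathbb H_n-dz,\qquad v(x)=-\int g(z-x)\,dM(z).$$
Differentiating the likelihood in the direction of point masses gives
$$v\ge0\ \text{ on }\mathbb R,\qquad v=0\ \text{ at the atoms of }\hat\mu. \tag{1}$$
We also use the identity
$$\hat h\,dM=dW-\Delta\,dz \tag{2}$$
and the Cauchy–Schwarz bound
$$\int|f\Delta|\le d_n\Big(2\int f^2(\hat h+h_0)\Big)^{1/2}. \tag{3}$$
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $g$, $S$ and the exponents $p,q$, unless stated otherwise. Since $g$ is bounded, $\|\Delta\|_2\lesssim d_n$. Finally, let $I=[-2,S+2]$.

**Theorem 1** *Let $g\in\mathcal D$ or $g\in\mathcal R_k$. For every $q\ge1$, $\sup_{F_0\in\mathcal F_S}\mathbb E\,d_n^q\lesssim\varepsilon_n^q$.*

PROOF. By Lemma 9,
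$$\int|x|^{2k+4}d\hat\mu\le2\int(|z|+L)^{2k+4}d\mathbb H_n.$$
Take $A\ge S^{2k+4}$ large. By Rosenthal's inequality the right side is at most $A$ outside an event of probability $O(n^{-q})$. By Lemma 10, the class $\{h_F:\int|x|^{2k+4}dF\le A\}$ has Hellinger bracketing entropy $O(\delta^{-1/k})$.

For a class with this entropy and $u\ge C\varepsilon_n$, Theorem 1 of Wong and Shen (1995) gives the following. With probability at least $1-4e^{-cnu^2}$, every member at Hellinger distance at least $u$ from $h_0$ has smaller likelihood than $h_0$. Hence $\mathbb P(d_n\ge u)\le4e^{-cnu^2}+Cn^{-q}$. Integrate this bound, using $d_n\le\sqrt2$. □

**Theorem 2** *Let $g\in\mathcal D$, $1\le p\le2$ and $q\ge1$. Then*
$$\sup_{F_0\in\mathcal F_S}\mathbb E\|\hat F_n-F_0\|_p^q\lesssim n^{-q/3}.$$
*For $q=p$ this is the minimax order.*

PROOF. Lemma 11(a,c) gives $\|G\|_p\lesssim Ud_n$, where $U$ has bounded moments of every order. Apply Theorem 1 and the Cauchy–Schwarz inequality. The lower bound is Lemma 13. □

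The Hellinger rate alone cannot give optimal rates in all $L_p$. With exponential noise, shifting a point mass by $n^{-2/3}$ has Hellinger cost of order $n^{-1/3}$, but changes the distribution function by $n^{-2/9}$ in $L_3$. The next theorem shows that the error of the MLE does not concentrate in this way. Put
$$\sigma(r)=(nr^{2k-1})^{-1/2},\qquad r_n=n^{-1/(2k+1)},$$
so that $\sigma(r_n)=r_n$ and $\varepsilon_n=(nr_n)^{-1/2}$.

**Theorem 3** *Let $g\in\mathcal R_k$ and $q\ge1$. For all $F_0\in\mathcal F_S$, $t\in\mathbb R$ and $0<r\le r_n$,*
$$\big(\mathbb E|\hat F_n(t)-F_0(t)|^q\big)^{1/q}\le\mu_0\big((t-r,t+r)\big)+C\sigma(r). \tag{4}$$

The proof uses a deterministic inequality, established in Section 3. Write $\|s\|_{BV(A)}$ for the supremum of $|s|$ on $A$ plus the variation of $s$ on the components of $A$. Given $J=(t-\ell,t+\ell)$ and $0<r\le\ell/2$, let $\mathcal B$ be the set of right-continuous functions $s$ on $J$ such that
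$$\int_J|s|\le1,\qquad \|s\|_{BV(J\cap\{|z-t|\ge u\})}\le\frac1{r+u}\quad(0\le u<\ell).$$
A *test function* is a smooth $\varphi$ that vanishes outside $[t-r,t+r]$ and has $\|\varphi\|_{BV}\le1/r$.

**Lemma 4** *Let $T\subset J$ be finite. Let $\Theta,V$ be functions on $J$ whose $k$th distributional derivatives are finite measures, with $V$ left-continuous. Suppose that*
$$V\ge0,\qquad V=0\text{ on }T,\qquad \Theta^{(k)}\le0\text{ on }J\setminus T,\qquad (-1)^kV^{(k)}=\Theta\,dz+\xi .$$
*Then every test function satisfies*
$$\Big|\int\varphi\Theta\Big|\le C_k\Big(\frac1\ell\int_J|\Theta|+\sup_{s\in\mathcal B}\Big|\int s\,d\xi\Big|\Big),$$
*where $C_k$ depends only on $k$.*

PROOF. (Theorem 3) By Lemma 11(c) and Theorem 1 we may take $t\in[-1,S+1]$. Since $|G|\le1$, we may also assume that $n$ is large and $1/n\le r\le1/4$. Define
$$W^*=\sum_{j\ge0}\frac1{2^jr}\sup\big\{|W(A)|:A\subset[t-2^jr,t+2^jr]\text{ an interval}\big\}.$$
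Integration by parts on dyadic annuli around $t$ gives $|\int s\,dW|\lesssim W^*$ for $s\in\mathcal B$, whatever $\ell$ is.

An interval of length $u\ge1/n$ has $h_0$-probability $O(u)$. Condition on the number of observations in it, and use the Dvoretzky–Kiefer–Wolfowitz inequality and the binomial moment bounds. This shows that the supremum of $|W(A)|$ over its subintervals has $L_q$-norm $O(\sqrt{u/n})$. With Theorem 1 we get
$$\big(\mathbb EB_n^q\big)^{1/q}\lesssim(nr)^{-1/2},\qquad\text{where } B_n=d_n+\varepsilon_n+W^*. \tag{5}$$

Lemma 11(b) supplies a function $\Theta$ with $\Theta^{(k-1)}=G$ and $|\Delta-\kappa\Theta|\lesssim d_n$ on $I$. Note that $\Theta^{(k)}=\hat\mu-\mu_0$ is nonpositive off the atoms of $\hat\mu$. These atoms will form the set $T$. We claim that, on the event of Lemma 12,
$$\Big|\int\varphi\Theta\Big|\lesssim B_n\quad\text{for every test function }\varphi. \tag{6}$$
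Differentiating $v$ in the sense of distributions gives
$$(-1)^kv^{(k)}=-\kappa M-a\,dx,\qquad a(x)=\int\gamma(z-x)\,dM(z). \tag{7}$$

*The case $k=1$.* Take $\ell=1/2$ and $V(x)=\kappa^{-2}\hat h(x-)v(x)$. Here $v$ is left-continuous, $\hat h$ is right-continuous, and $d\hat h=\kappa\,d\hat\mu+(\gamma*\hat\mu)\,dx$. By (1), (2) and (7),
$$\kappa^2dV=\hat h\,dv+v\,d\hat h=\kappa\,dW+\big(-\kappa\Delta+\hat ha+v\cdot(\gamma*\hat\mu)\big)dx.$$
By Lemma 12, $-dV=\Theta\,dx+\xi$, where $\xi+W/\kappa$ has a density bounded by $CB_n$. Also $\int_J|\Theta|\lesssim d_n$. Lemma 4 now gives (6).

*The case $k\ge2$.* Let $K\ge\sup g$ be a Lipschitz constant of $g$, and hence of $\hat h$ and $h_0$. Put $\ell=\hat h(t)/(2K)\le1/2$. We first show that
$$\int_{t-u}^{t+u}|\Delta|\lesssim u\,d_n\qquad(u\ge\ell). \tag{8}$$
If $h_0(t)\le8Ku$, then $\hat h+h_0\le12Ku$ on the interval, and (3) applies. Otherwise $\hat h\le h_0(t)/2$ and $h_0\ge3h_0(t)/4$ within distance $h_0(t)/(4K)$ of $t$. This forces $h_0(t)\lesssim d_n$, while $|\Delta|\le2h_0(t)$ on $[t-u,t+u]$. So (8) holds in both cases.

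If $\ell<2r$, then (6) follows from (8) with $u=2r$. Let $\ell\ge2r$. On $J$ the function $\rho=\hat h(t)/\hat h$ satisfies
$$\rho\le2,\qquad |\rho'|\le2/\ell,\qquad |\rho(z)-1|\le|z-t|/\ell.$$
By (2) and (7), Lemma 4 applies to $V=\kappa^{-2}\hat h(t)v$ with
$$d\xi=\Big(\frac\Delta\kappa-\Theta-\frac{\rho\hat ha}{\kappa^2}\Big)dz+\frac{\rho-1}\kappa\,\Delta\,dz-\frac\rho\kappa\,dW .$$
Integrate $s\in\mathcal B$ against the three terms. The first contributes $O(B_n)$, by Lemma 12 and $\int|s|\le1$. The second contributes $O(\ell^{-1}\int_J|\Delta|)=O(d_n)$, because $|s(z)|\le1/|z-t|$. The third contributes $O(W^*)$, because $\rho s\in C\mathcal B$. Finally $\ell^{-1}\int_J|\Theta|\lesssim d_n$ by (8). This proves (6).

Now fix a smooth probability density $\phi$ with support in $(0,1)$, and let $\phi_\pm(z)=r^{-1}\phi(\pm(z-t)/r)$. The functions $r^{k-1}\phi_\pm^{(k-1)}$ are fixed multiples of test functions. Integration by parts and (6) give $|\int\phi_\pm G|\lesssim r^{1-k}B_n$. By monotonicity, $\int\phi_-\hat F_n\le\hat F_n(t)\le\int\phi_+\hat F_n$. Therefore
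$$|G(t)|\le\mu_0\big((t-r,t+r)\big)+Cr^{1-k}B_n .$$
Together with (5) this yields (4), since the exceptional event contributes only $O(1/n)$ to the $L_q$-norm. □

**Theorem 5** *Let $g\in\mathcal R_k$ and $1\le p<\infty$. Then*
$$\sup_{F_0\in\mathcal F_S}\mathbb E\|\hat F_n-F_0\|_p^p\ \asymp\ \inf_{\tilde F_n}\sup_{F_0\in\mathcal F_S}\mathbb E\|\tilde F_n-F_0\|_p^p\ \asymp\ n^{-\min\left\{\frac p{2k+1},\,\frac1{2k-1}\right\}},$$
*where the infimum runs over all estimators and the norms are taken on $\mathbb R$.*

PROOF. The lower bound is Lemma 13. By Lemma 11(c) and Theorem 1, the complement of $I_0=[-1,S+1]$ contributes $O(\varepsilon_n^p)$ to the risk. On $I_0$ it is enough to treat the critical exponent $p_*=(2k+1)/(2k-1)$. Smaller exponents then follow from Hölder's inequality, and larger ones from $|G|\le1$.

Let $\lambda$ be $\mu_0$ plus Lebesgue measure on $I$. For $t\in I_0$ put
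$$r(t)=\inf\{r>0:\lambda([t-r,t+r])\ge\sigma(r)\}.$$
Then $0<r(t)\le r_n$ and
$$\lambda\big((t-r(t),t+r(t))\big)\le\sigma(r(t))\le\lambda\big([t-r(t),t+r(t)]\big).$$
Since $\sigma(r)^{p_*}=n^{-1/(2k-1)}\sigma(r)/r$, Theorem 3 gives
$$\mathbb E\int_{I_0}|G|^{p_*}\lesssim n^{-1/(2k-1)}\int_{I_0}\frac{\sigma(r(t))}{r(t)}\,dt. \tag{9}$$

Call a half-open dyadic interval $D$ with $|D|\le1$ *heavy* if $\lambda(D)\ge\sigma(|D|)/3$. There are finitely many heavy intervals. If $2^{-j-1}<r(t)\le2^{-j}$, then the dyadic interval of length $2^{-j}$ containing $t$, or one of its two neighbours, is heavy. The last integral in (9) is therefore at most $C\sum_{D\text{ heavy}}\sigma(|D|)$.

Every heavy interval contains a minimal one, and the minimal ones are disjoint. Along the ancestors of an interval, $\sigma(|D|)$ decreases geometrically. Hence
$$\sum_{D\text{ heavy}}\sigma(|D|)\lesssim\sum_{D\text{ minimal}}\sigma(|D|)\le3\lambda(\mathbb R)\lesssim1 .\qquad\square$$

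The same method strengthens the norm for compactly supported noise.

**Theorem 6** *Let $g\in\mathcal D$ have support $[0,S_g]$ and be absolutely continuous on $[0,\infty)$, with a derivative of bounded variation. Let the support of $F_0\in\mathcal F_S$ have endpoints $0$ and $S_0$, and let all its gaps be shorter than $S_g$. Take $\hat F_n$ concentrated on $[0,\infty)$. Then for $0<t_0<S_0$,*
$$\mathbb E\int_0^{t_0}|\hat F_n-F_0|^3\le C(g,F_0,t_0)\,n^{-1}.$$

The proof follows Lemma 12.

**Remark 7** If $g\in\mathcal R_k$ and $F_0\in\mathcal F_S$ has a bounded density, then (4) with $r=r_n$ and Lemma 11(c) give the rate $n^{-1/(2k+1)}$ in every $L_p$, $p<\infty$. The slower regime of Theorem 5 is thus caused by concentration of mass. For compactly supported $g$ and $p>2$ we have not determined the rate on the whole line. Noise of non-integer order is not covered either.

## 3 Proofs and Technical Lemmas

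PROOF. (Lemma 4) By an affine change of variable we may take $t=0$ and $\ell=1$. Constants in this proof depend only on $k$. Put $\nu=\Theta^{(k)}$ and $B=\|\Theta\|_1+\sup_{s\in\mathcal B}|\int s\,d\xi|$. Fix $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3/4,3/4]$.

*Case 1: $2|T|\le k-1$.* For polynomials $P$ of degree below $k$ with bounded coefficients, integration by parts gives $|\int\chi P\,d\nu|\lesssim B$. The polynomial $P_T(x)=\prod_{\tau\in T}(x-\tau)^2$ is of this kind, and $P_T\nu\le0$. Hence $\int\chi P_T\,d|\nu|\lesssim B$.

For $|z|\le1/2$ let $f_z(x)=(z-x)_+^{k-1}/(k-1)!$, where $y_+^0=1_{\{y\ge0\}}$. Let $P$ be the Hermite interpolant of $f_z$ with double nodes at $T$, and $P=0$ if $T$ is empty. The divided differences of $f_z$ up to order $k-1$ are bounded. By Newton's formula, $P$ has bounded coefficients and $|f_z-P|\lesssim P_T$. It follows that $|\int\chi f_z\,d\nu|\lesssim B$.

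Integration by parts also gives $\int\chi f_z\,d\nu=\Theta(z)+O(\|\Theta\|_1)$ for almost all such $z$. So $|\Theta|\lesssim B$ almost everywhere on $[-1/2,1/2]$. Since $\|\varphi\|_1\le2$, this settles the case.

*Case 2: $2|T|\ge k$.* Indicators of right-open subintervals of $J$ belong to $C\mathcal B$, so $V^{(k-1)}$ has oscillation $O(B)$. Moreover,
$$\operatorname{ess\,inf}V^{(k-1)}\le0\le\operatorname{ess\,sup}V^{(k-1)},$$
and each lower derivative of $V$ has a zero. For $k\le2$ this holds because $V\ge0$ vanishes at an interior point. For $k\ge3$, the function $V'$ vanishes on $T$ and between consecutive points of $T$. It thus has at least $k-1$ zeros, and Rolle's theorem applies. Consequently
$$\|V^{(j)}\|_\infty\lesssim B,\qquad0\le j<k. \tag{10}$$

For a finite set $T'\subset J\setminus T$, let $\mathcal C$ be the closed convex cone of functions
$$P(z)+\sum_{\tau\in T\cup T'}b_\tau(z-\tau)_+^{k-1},\qquad\deg P<k,\quad b_\tau\le0\text{ for }\tau\in T'.$$
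Let $\eta>0$. By discretizing the nonpositive measure $\nu|_{J\setminus T}$, we can choose $T'$ so that $\Theta$ is within $\eta$ of $\mathcal C$ in $L_2(J)$. Let $s$ be the $L_2$-projection of $\varphi$ on $\mathcal C$. Then $\int(\varphi-s)f\le0$ for all $f\in\mathcal C$, and so
$$\int\varphi\Theta\le\int s\Theta+\eta\|\varphi\|_2 . \tag{11}$$
Consider the linear space of splines whose knots are $T$ and those $\tau\in T'$ at which $s$ has $b_\tau<0$. A neighbourhood of $s$ in this space lies in $\mathcal C$. Thus $s$ is the orthogonal projection of $\varphi$ on this space, and Lemma 8 gives $s\in C\mathcal B$ and $\chi s\in C\mathcal B$.

The signs of the $b_\tau$, integration by parts and (10) now yield
$$0\ge\int\chi V\,ds^{(k-1)}=(-1)^k\int s\,d(\chi V)^{(k-1)}=\int\chi s\Theta+\int\chi s\,d\xi+O(B).$$
For $k=1$ the middle identity uses that $V$ is left-continuous and $s$ is right-continuous. Hence $\int\chi s\Theta\le CB$. Since $|s|\lesssim1$ where $\chi\ne1$, also $\int s\Theta\le CB$. Let $\eta\downarrow0$ in (11), and repeat the argument with $-\varphi$. □

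**Lemma 8** *Let $J=(-1,1)$, and let $\Pi$ be the orthogonal projector on the splines of degree below $k$ with any finite set of simple knots. Then $\Pi\varphi\in C_k\mathcal B$ for every test function $\varphi$.*

PROOF. Let $I_1,I_2,\dots$ be the successive knot intervals and $I_{ij}$ the convex hull of $I_i\cup I_j$. Lemma 2.1 of Passenbrunner and Shadrin (2014) states that the kernel of $\Pi$ satisfies
$$|\mathcal K(x,z)|\le C\theta^{|i-j|}/|I_{ij}|,\qquad x\in I_i,\ z\in I_j,$$
where $C$ and $\theta\in(0,1)$ depend only on $k$. This gives $\|\Pi\varphi\|_1\lesssim\|\varphi\|_1\le2$.

The $BV$-norm of a piecewise polynomial of degree below $k$ is at most $C_k$ times the sum of its sup-norms on the pieces. If $|x|\le r$ and $|z|\ge u\ge2r$, then $|I_{ij}|\ge u/2$. So $\mathcal K(x,\cdot)$, and therefore $\Pi\varphi$, has $BV$-norm $O(1/u)$ on $\{|z|\ge u\}$.

It remains to treat $u<2r$. Let $x\in I_i$. Since $\Pi1=1$, the kernel bound gives $|\Pi1_{[x,1)}-1_{[x,1)}|\lesssim\theta^{|i-j|}$ on $I_j$. Hence $\|\Pi1_{[x,1)}\|_{BV}\lesssim1$. Writing $\varphi=\int1_{[x,1)}\,\varphi'(x)\,dx$, we obtain $\|\Pi\varphi\|_{BV}\lesssim1/r$. □

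In Lemmas 9–11 and 13, $g$ belongs to $\mathcal D$ or to $\mathcal R_k$.

**Lemma 9** *There is a constant $L$ such that $\hat\mu(A)\le2\mathbb H_n(A+[-L,L])$ for all Borel sets $A$. In particular, for one-sided noise $\hat\mu$ is concentrated on $[-L,\infty)$.*

PROOF. Let $dQ=\hat h^{-1}d\mathbb H_n$. Since $g$ is bounded away from zero on some interval, (1) gives $\sup_xQ([x,x+1])\lesssim1$. Also $\sum_j\sup_{[j,j+1]}g<\infty$. We can therefore fix $L$ such that $\int_{|z-x|>L}g(z-x)\,dQ(z)\le1/2$ for all $x$. At an atom $x$ of $\hat\mu$, (1) then gives $\int_{|z-x|\le L}g(z-x)\,dQ(z)\ge1/2$. Integrate this over $A$ with respect to $\hat\mu$. □

For a class $\mathcal P$ of nonnegative functions, let $H_{[\,]}(\delta,\mathcal P)$ be the logarithm of the least number of brackets $[l,u]$ with $l\ge0$ and $\|\sqrt u-\sqrt l\|_2\le\delta$ that cover it. Call $\mathcal P$ *small* if $H_{[\,]}(\delta,\mathcal P)\le C\delta^{-1/k}$ for all $\delta>0$.

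**Lemma 10** *For every $A$, the class $\{h_F:\int|x|^{2k+4}dF\le A\}$ is small.*

PROOF. Suppose that the classes $\mathcal P_j$, $j\in\mathbb Z$, are small with a common constant, and let $m_j=C(1+|j|)^{-2k-4}$. Then $\{\sum_jm_jp_j:p_j\in\mathcal P_j\}$ is small. Indeed, cover $\mathcal P_j$ by brackets of size $\delta/(2(1+|j|)\sqrt{m_j})$ and use
$$\Big(\sqrt{\textstyle\sum_j m_ju_j}-\sqrt{\textstyle\sum_j m_jl_j}\Big)^2\le\sum_jm_j\big(\sqrt{u_j}-\sqrt{l_j}\big)^2.$$
The entropies add up to at most $C\delta^{-1/k}\sum_j(1+|j|)^{-1-1/k}$.

Fix a small $\eta>0$. Apply this observation twice, cutting first the $x$-axis and then the $z$-axis into intervals of length $\eta$. It remains to consider $h=g*\mu$, where $\mu$ is a measure on $[0,\eta]$ of mass at most one. We must show that the restrictions of $(1+|j|)^{2k+4}h$ to $(j\eta,(j+1)\eta)$ form small classes, uniformly in $j$. We use three known bounds on a bounded interval.

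1. Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
2. A bounded set in $C^{2k}$ has sup-norm entropy $O(\delta^{-1/(2k)})$ (ibid., Theorem 2.7.1). Its nonnegative members form a small class, since $(\sqrt u-\sqrt l)^2\le u-l$.
3. Uniformly bounded $k$-monotone functions have Hellinger bracketing entropy $O(\delta^{-1/k})$ (Gao and Wellner, 2009). By reflection, the functions $\int(z-x)_+^{k-1}d\lambda(x)$, with $\lambda\ge0$ of bounded mass on $[0,\eta]$, form a small class on $[0,\eta]$.

Let $g\in\mathcal D$, and choose $\eta$ with $g(\eta)>0$. For $j\ne0$ the restrictions are monotone and uniformly bounded, so bound 1 applies to their square roots. For $j=0$, put $F(z)=\mu([0,z])$. On $[0,\eta]$ we have $h\ge g(\eta)F$, and $h(z')-h(z)\le g(0)(F(z')-F(z))$ for $z<z'$. Therefore $g(0)g(\eta)^{-1/2}\sqrt F-\sqrt h$ is nondecreasing. So $\sqrt h$ is a difference of bounded monotone functions, and bound 1 applies again. (This localizes the comparison of $h_F$ with $F$ made by Donauer et al.)

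Let $g\in\mathcal R_k$. For $j\ne0$, bound 2 applies by (R1) and (R3). For $j=0$ we distinguish the two cases of (R2).

In the one-sided case $\kappa>0$. Choose $\beta$ with $\gamma(0+)+k\beta\kappa>0$. For small $\eta$, the $k$th distributional derivative of $e^{\beta y}g(y)$ is nonnegative on $(-\infty,\eta]$. So $e^{\beta z}h(z)$ has the form in bound 3.

In the two-sided case, write $h=\mu(\mathbb R)f$. On $[0,\eta]$ we have $f\asymp1$, and $f$ is a polynomial of degree below $k$ with bounded coefficients plus a difference of two functions as in bound 3. For uniformly bounded classes, Hellinger brackets yield $L_2$-brackets of comparable size. Hence the functions $f$, then $\sqrt f$, and then $\sqrt{\mu(\mathbb R)}\sqrt f$ have $L_2$ bracketing entropy $O(\delta^{-1/k})$. □

**Lemma 11**

*(a) If $g\in\mathcal D$, then $\|G\|_{L_2(-\infty,S+2)}\lesssim d_n$.*

*(b) If $g\in\mathcal R_k$, there is a function $\Theta$ on $I$ with $\Theta^{(k-1)}=G$ and $\sup_I|\Delta-\kappa\Theta|\lesssim d_n$.*

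*(c) In both cases $|G(t)|\lesssim Ud_n/t^2$ for $t\notin[-1,S+1]$, where $U^2=1+\int z^4d\mathbb H_n$.*

PROOF. (a) Write $g(y)=g(0)\pi((y,\infty))$ for almost all $y>0$, with $\pi$ a probability measure on $(0,\infty)$. Then $\Delta=g(0)(G-\pi*G)$ almost everywhere. On $L_2((-\infty,S+2),e^{-2z}dz)$, convolution with $\pi$ has norm at most $\int e^{-y}d\pi<1$. Since $G$ and $\Delta$ vanish to the left of $-L$, the claim follows.

(b) By (R1), (R4) and the Riemann–Lebesgue lemma, the characteristic function of $g$ has modulus at least $c(1+|u|)^{-k}$ at $u$. Plancherel's theorem gives, for continuous $\psi$ in the Sobolev space $H^k(\mathbb R)$,
$$\Big|\int\psi\,dG\Big|\lesssim\|\psi\|_{H^k}\,d_n. \tag{12}$$
Take $\chi\in C_c^\infty$ with values in $[0,1]$ and $\chi=1$ near $I$. Put
$$\Theta_0(z)=\int\chi(x)\frac{(z-x)_+^{k-1}}{(k-1)!}\,dG(x).$$
For $z\in I$, the function $x\mapsto g(z-x)-\kappa\chi(x)(z-x)_+^{k-1}/(k-1)!$ is bounded in $H^k$, because the two singularities cancel. Thus $|\Delta-\kappa\Theta_0|\lesssim d_n$ on $I$. On $I$, the function $\Theta_0^{(k-1)}-G$ is a constant of modulus at most $\int(1-\chi)\,d\hat\mu=-\int\chi\,dG\lesssim d_n$. Subtract the corresponding multiple of $z^{k-1}$ to obtain $\Theta$.

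(c) Now take a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,S]$ and zero outside $[-1,S+1]$. Then
$$\int x^2(1-\chi)\,d\hat\mu=\int(z-\mathbb EY_1)^2\Delta(z)\,dz-\int x^2\chi\,dG .$$
The first term is $O(Ud_n)$ by (3) and Lemma 9. The second is $O(d_n)$ by (a) or (12). Apply Markov's inequality. □

**Lemma 12** *Let $g\in\mathcal R_k$ and $q\ge1$. With probability at least $1-Cn^{-q}$,*
$$\hat h\,(|a|+v)\lesssim d_n+\varepsilon_n\quad\text{on }I,$$
*and, if $k=1$, also $|\gamma*\hat\mu|\lesssim\hat h$ on $I$.*

PROOF. We may assume that $n$ is large. Put $R=A(\log n)^{1/\alpha}$ with $A$ a large constant. Consider the event
$$\max_i|Z_i|\le R,\qquad\sup_z|W((-\infty,z])|\le n^{-1/2}\log n,\qquad\hat\mu(I)\ge1/2 .$$
It has the required probability by (R3), the Dvoretzky–Kiefer–Wolfowitz inequality, Lemma 11(c) and Theorem 1.

On this event, $\hat h\gtrsim1$ on bounded sets in the two-sided case. In the one-sided case, $g(y)\asymp y^{k-1}$ on bounded subsets of $[0,\infty)$, and $\hat\mu$ is concentrated on $[-L,\infty)$. The assertion about $\gamma*\hat\mu$ follows. In the one-sided case we also get $\hat h(x)\lesssim\hat h(z)$ for $x\le z$ in a bounded set.

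Fix $x\in I$ with $\hat h(x)>0$, and let $f$ be $g$ or $\gamma$. In the one-sided case we consider only arguments $z,z'\ge x$, since $f(z-x)=0$ for $z<x$. By (2),
$$\hat h(x)\int f(z-x)\,dM(z)=\int\omega\,dW-\int\omega\Delta,\qquad\omega(z)=\frac{\hat h(x)f(z-x)}{\hat h(z)}. \tag{13}$$
With $w(z)=C\exp(C|z|^{\alpha-1})$ and $C$ large,
$$\hat h(x)\,(|f|+|f'|)(z-x)\le w(z)\,\hat h(z')\qquad(|z-z'|\le1), \tag{14}$$
where right limits are used at $z=x$. For bounded $z$ this follows from the preceding paragraph. For large $|z|$ it follows from (R3) and $\hat h(z')\ge\frac12\inf_{y\in I}g(z'-y)$. In particular $|\omega|\le w$, so
$$\int\omega^2(\hat h+h_0)\lesssim\int w(z)|f(z-x)|\,dz+\int w^2h_0\lesssim1 .$$
By (3), the last term in (13) is $O(d_n)$.

For $\Lambda=CR^{\alpha-1}$, the function $e^{\Lambda y}g(y)$ is nondecreasing on $|y|\le2R+L$, by (R1)–(R3). By Lemma 9, $e^{\Lambda z}\hat h(z)$ is then nondecreasing on $[-R,R]$. On a subinterval of length at most one, the variation of $1/\hat h$ is therefore at most $2\Lambda+1$ times its supremum. With (14) this gives $\|\omega\|_{BV([-R,R])}\lesssim R\Lambda w(R)=n^{o(1)}$. Hence
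$$\Big|\int\omega\,dW\Big|\le n^{-1/2+o(1)}+\int_{|z|>R}wh_0\lesssim\varepsilon_n .\qquad\square$$

PROOF. (Theorem 6) Here constants may depend on $F_0$ and $t_0$. Put $\kappa=g(0)$ and $\gamma=g'1_{(0,\infty)}$. Fix $0<\eta<\min(S_g,S_0-t_0,1/2)$, and let $b=t_0+\eta+S_g$.

By the gap condition, the lower semicontinuous function $z\mapsto\int_{x<z}g(z-x)\,d\mu_0(x)$ is positive on $(0,S_0+S_g)$. So $h_0\gtrsim1$ on $[\eta/2,b]$. For $z'<z$ we have $\hat h(z')\le\hat h(z)+\|\gamma\|_\infty(z-z')$, so a small value of $\hat h$ persists on an interval to its left. Hence $\hat h\gtrsim1$ on $[\eta,b]$ whenever $d_n$ is below a fixed constant. By Theorem 1 this fails with probability $O(n^{-q})$ for every $q$. On $[0,\eta]$ we have $\hat h\ge g(\eta)\hat F_n$.

Outside the exceptional event we thus have $\hat h\asymp\hat F_n$ on $(-\infty,b]$. On this half-line $|\gamma*\hat\mu|\lesssim\hat h$, and so $e^{Cz}\hat h(z)$ is nondecreasing. The functions $\omega$ in (13) therefore have bounded $BV$-norm for $x\le t_0+\eta$, and the conclusions of Lemma 12 hold for these $x$.

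Also $\Delta-\kappa G=\gamma*G=O(d_n)$ on $I$ by Lemma 11(a), so we may take $\Theta=G$. The case $k=1$ in the proof of Theorem 3, with $\ell=\eta$, now gives (4) for $0\le t\le t_0$. The integration argument of Theorem 5, with $p_*=3$, completes the proof. □

The last lemma is a standard application of Assouad's method (Tsybakov, 2009, Section 2.7).

**Lemma 13** *For $1\le p<\infty$, every estimator satisfies*
$$\sup_{F_0\in\mathcal F_S}\mathbb E\|\tilde F_n-F_0\|_p^p\gtrsim n^{-p/(2k+1)}+n^{-1/(2k-1)}.$$

PROOF. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi^{(k)}|\le1$. Take disjoint intervals $J_i=(x_i,x_i+r)\subset[S/3,2S/3]$, $i\le m$, and let $\phi_i(x)=\phi((x-x_i)/r)$. For $\theta\in\{0,1\}^m$ define the probability density
$$f_\theta=\frac1{2S}1_{[0,S]}+\frac1{2mr}\sum_{i=1}^m\big(1_{J_i}+\theta_ir^k\phi_i^{(k)}\big).$$
Changing $\theta_i$ alters the distribution function only on $J_i$, by a function whose $L_p$-norm has $p$th power $c\,rm^{-p}$. It alters the density of the observations by $\pm r^{k-1}(\Gamma*\phi_i)/(2m)$, where the finite measure $\Gamma$ is the $k$th distributional derivative of $g$. All these densities are at least $h_*/(2S)$, where $h_*=g*1_{[0,S]}$.

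We have $|\Gamma|(z-J_i)\le w(z)h_*(z)$. For $g\in\mathcal R_k$ this holds with $w$ as in (14), by (R2) and (R3). For $g\in\mathcal D$ it holds with constant $w$. Indeed, the left side vanishes for $z\le S/3$, we have $h_*\gtrsim1$ on $[S/3,S]$, and for $z>S$ the left side is at most $g(z-2S/3)\le3h_*(z)/S$. By the Cauchy–Schwarz inequality,
$$\int\frac{(\Gamma*\phi_i)^2}{h_*}\le\int w\cdot\big(|\Gamma|*\phi_i^2\big)\lesssim r .$$
Neighbouring hypotheses thus have squared Hellinger distance $O(r^{2k-1}/m^2)$.

Put $r=c(m^2/n)^{1/(2k-1)}$ with $c$ small. The intervals fit into $[S/3,2S/3]$ whenever $m\le n^{1/(2k+1)}$, and Assouad's lemma bounds the maximal risk below by a multiple of $rm^{1-p}$. The choices $m=\lfloor n^{1/(2k+1)}\rfloor$ and $m=1$ give the two terms. □
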